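# The Value of a Position in a Regular Trading Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let each vertex of a $d$-regular network become a buyer or a seller by an independent fair coin toss, and let prices be set by Fisher equilibrium, with one good and unit endowments. All degrees agree, so any difference in average price is due to position alone. We show that as $d\to\infty$, the highest average price a vertex can have, in a network of any size, is $1+(\sqrt8+o(1))\sqrt{\ln d/d}$, and the lowest is $1-(\sqrt8+o(1))\sqrt{\ln d/d}$. The highest is attained by a broker between otherwise separate near-cliques. We also find the worst-case tail exponents on this scale, away from the critical constant, and prove for every $d$ that cliques maximize price dispersion in the convex order.

## 1 Introduction

The linear exchange market is among the oldest models of mathematical economics (see Gale [1960]). Kakade, Kearns and Ortiz [2004] placed such markets on networks, where one good can sell at many prices. Kakade et al. [2004] related these prices to network statistics, chiefly degree. Their paper ends with an experiment on international trade: each nation is randomly made a buyer or a seller, and its price is averaged over many trials. Nations of similar degree can have quite different averages. This raises a question that appears not to have been studied. *With degree held fixed, how much can a position be worth?*

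Sociology suggests where to look. Burt [1992] argued that advantage goes to brokers who span *structural holes* between tightly knit groups. Formal versions, such as that of Goyal and Vega-Redondo [2007], reward intermediation directly. A Fisher market has no resale and no such reward. It is also unclear that a broker would be best, since a hierarchy of brokers can draw on arbitrarily many distant markets.

Related mathematical work mostly concerns the economy as a whole. Equilibrium prices are balanced loads in the sense of Hajek [1990]. Anantharam and Salez [2016] proved that the empirical law of graph loads converges along locally convergent sequences, although an individual load need not be determined by any bounded neighborhood. Even-Dar et al. [2007] bound wealth variation in strategically formed networks with fixed roles. Feng et al. [2024] and Li et al. [2026] design sparse networks that keep a large matching under random vertex deletion. None of these results controls the price at a specified vertex of an arbitrary regular network. A union bound over all $n$ vertices gives deviations $O(\sqrt{\ln n/d})$ when $d\gg\ln n$, but this is useless for fixed $d$ and large $n$.

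In this paper we answer the question for $d$-regular networks with independent fair roles. As $d\to\infty$, the best position is worth a premium of $(\sqrt8+o(1))\sqrt{\ln d/d}$, whatever the size of the network. A single broker earns this much, and to first order no other architecture earns more. The worst position loses the same amount. We complement this with an exact statement for every $d$: the most unequal regular economy overall is the clique.

Our main tool bounds the probability that all the sellers in a given set are expensive. We prove it by growing the set one neighborhood at a time. Describing sets of small boundary by a few neighborhoods is an idea from the container method of Sapozhenko [1987]. The sharp constant comes from using the equilibrium flow of money to decide where to grow.

## 2 Market Economies with Random Roles

Let $G=(V,E)$ be a finite simple $d$-regular graph, and let $N(u)$ be the set of neighbors of $u$. Each vertex $u$ receives an independent uniform sign $\sigma_u$. It is a *buyer* with one unit of money if $\sigma_u=1$, and a *seller* with one unit of a divisible good if $\sigma_u=-1$. We write $\sigma(A)=\sum_{u\in A}\sigma_u$.

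Let $s_{ij}\ge0$ be the money that buyer $i$ pays to an adjacent seller $j$. The *price* of $j$ is its revenue $p_j=\sum_i s_{ij}$. The payments form an *equilibrium* if two conditions hold:

1. Each buyer with a neighboring seller spends exactly one unit.
2. Each buyer pays only the cheapest of its neighboring sellers.

These are the optimality conditions for minimizing $\sum_jp_j^2$ subject to condition 1. Hence an equilibrium exists and its prices are unique. We have $0\le p_j\le d$, with $p_j=0$ exactly when $j$ has no neighboring buyer.

We write $\mathbf P_v$ for probability conditioned on $v$ being a seller. The *average price* of $v$ is
$$\bar p(v)=\mathbf E[p_v\mid v\text{ is a seller}].$$

Given a level $w>0$, a seller is *expensive* if its price exceeds $w$. A set of vertices is *expensive* if every seller in it is expensive. A buyer $u$ is *captive* if $N(u)$ is expensive. By condition 2, expensive sellers are paid only by captive buyers.

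Logarithms are natural, and for $a>0$ we put
$$\varepsilon_a=a\sqrt{\ln d/d}.$$

## 3 Two Regular Networks

The simplest example is the clique $K_{d+1}$. It is a single market, whose price is the ratio of buyers to sellers. For large $d$ this price is approximately normal, with mean $1$ and standard deviation $2/\sqrt d$.

The second example is the *broker network*. A *village* is a copy of $K_{d+1}$ with one edge removed. The ends of the removed edge are its *ports*, and the other $d-1$ vertices form its *interior*. Start with a *root* joined to $d$ *brokers*. Give each broker $\lfloor(d-1)/2\rfloor$ villages of its own, and join it to both ports of each. If $d$ is even, add a perfect matching on the brokers. The resulting graph is $d$-regular.

A broker who sells can serve whichever of its villages is most crowded with buyers. A broker who buys can use its cheapest village. When the root sells, all its customers therefore have excellent alternatives.

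## 4 Economics of Position: Theory

We now state our results. Complete proofs are in the Appendix. The first says that above a certain price level, no set of at least $d$ vertices is much more likely to be expensive than an isolated market of the same size.

**Theorem 1** *(Set Bound) Fix $a>\sqrt8$ and $\delta>0$. There is $d_0=d_0(a,\delta)$ such that for every $d\ge d_0$, every $d$-regular graph, and every fixed set $F$ of at least $d$ vertices,*
$$\mathbf P(\text{every seller in }F\text{ has price}>1+\varepsilon_a)\le 6\exp\!\big(-(1-\delta)\,\varepsilon_a^2|F|/8\big).$$

The constant $1/8$ is attained by $F=V$ in the clique. The threshold $\sqrt8$ is also sharp: for $a<\sqrt8$, Lemma 8 shows that the set of $d$ brokers is expensive with probability tending to $1$.

The idea of the proof is that expensive sellers must be paid by someone. Either their own surroundings contain a surplus of buyers, or one can find a new captive buyer with odds of order at least $1/d$. Such a buyer forces about $d$ further vertices to be expensive, at a cost of $e^{-\varepsilon_a^2d/8}$ in probability. Choice and cost balance at $a=\sqrt8$.

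In the next two theorems, suprema and infima range over all finite $d$-regular graphs $G$ and all their vertices $v$, and $d\to\infty$.

**Theorem 2** *If $0<a<\sqrt8$ is fixed, then $\sup\mathbf P_v(p_v>1+\varepsilon_a)$ and $\sup\mathbf P_v(p_v<1-\varepsilon_a)$ both tend to $1$. If $a>\sqrt8$ is fixed, then*
$$\sup\mathbf P_v(p_v>1+\varepsilon_a)=d^{\,1-a^2/8+o(1)},\qquad \sup\mathbf P_v(p_v<1-\varepsilon_a)=d^{-a^2/8+o(1)}.$$

Thus the exponent of the upper tail is continuous at $\sqrt8$, while that of the lower tail jumps from $0$ to $-1$. We can now answer our question.

**Theorem 3** *(Value of a Position)*
$$\sup\bar p(v)=1+(\sqrt8+o(1))\sqrt{\frac{\ln d}{d}},\qquad \inf\bar p(v)=1-(\sqrt8+o(1))\sqrt{\frac{\ln d}{d}}.$$
*In the broker network, each broker has the first of these asymptotics and the root has the second.*

The upper extreme is, to first order, the largest of $d$ independent clique prices. A seller can do as well as choosing the best of $d$ separate markets, and no depth of hierarchy improves on this. The best and worst positions can be adjacent.

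Our last result concerns the whole population. Let $P_G$ be the price of a uniformly random vertex of $G$, conditioned on its being a seller.

**Theorem 4** *For every $d\ge1$, every $d$-regular graph $G$, and every convex $\psi:[0,\infty)\to\mathbb R$,*
$$\mathbf E\,\psi(P_G)\le\mathbf E\,\psi(P_{K_{d+1}}).$$
*If $\psi$ is strictly convex, equality holds only when $G$ is a disjoint union of cliques.*

Taking $\psi(x)=(x-1)^2$ shows that the mean square of $\bar p(v)-1$ over the vertices is at most $(4+o(1))/d$. Positions as good as the broker's are therefore always a vanishing fraction of the network.

All four theorems assume equal degrees. Theorems 1–3 are asymptotic, and do not give numerical predictions for networks as small as the trade data.

## 5 Appendix

We first prove estimates that involve only the graph and the coin tosses. We then combine them with the equilibrium conditions.

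### 5.1 Statistics of the Roles

Until the end of the proof of Theorem 1, fix $a>\sqrt8$ and $\eta\in(0,1/160]$ with $(1-15\eta)a^2>8$. Put
$$\varepsilon=\varepsilon_a,\qquad w=1+\varepsilon,\qquad \rho=(1-14\eta)\varepsilon^2/8.$$
"Large $d$" means larger than a constant depending only on $a$ and $\eta$. In particular we assume $\varepsilon\le\eta$.

Fix $F\subseteq V$ with $f=|F|\ge d$. The following objects depend on $G$ and $F$ but not on the roles. Partition $V$ according to $\theta(u)=|N(u)\cap F|/d$:
$$Y=\{u:\theta(u)>1-\eta\},\quad M=\{u:\eta\le\theta(u)\le1-\eta\},\quad Z=\{u:\theta(u)<\eta\}.$$
Partition $V\setminus F$ according to $\phi(j)=|N(j)\cap Y|/d$:
$$I=\{j\notin F:\phi(j)\ge\tfrac1{10}\},\qquad J=\{j\notin F:\phi(j)<\tfrac1{10}\}.$$
Finally, let
$$F^+=F\cup I,\qquad \lambda=\frac1d\sum_{u\notin Y}|N(u)\cap F^+|,\qquad \gamma=\sum_{j\in J}\phi(j).$$
There are exactly $\gamma d$ adjacent ordered pairs in $Y\times J$.

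Counting the adjacent ordered pairs in $Y\times F^+$ from each side gives $d|Y|-\gamma d=d|F^+|-\lambda d$. Each vertex of $M$ contributes at least $\eta$ to $\lambda$. Hence
$$|F^+|-|Y|=\lambda-\gamma,\qquad |M|\le\lambda/\eta. \tag{1}$$
Since $\sum_u\theta(u)=f$, we have $|Y|\le f/(1-\eta)$. Each vertex of $Y$ has fewer than $\eta d$ neighbors outside $F$, so $|I|\le10\eta|Y|$. Hence
$$|Y|\le(1+11\eta)f,\qquad |F^+|\le(1+11\eta)f. \tag{2}$$

Call $F$ *exceptional* if at least one of the following events occurs.

- **(E1)** $\sigma(Y)+w\,\sigma(F^+)\ge(1-\eta)\varepsilon f$.
- **(E2)** At least $\eta\varepsilon f/8$ vertices $j\in I$ have fewer than $d/40$ buyers in $N(j)\cap Y$.
- **(E3)** $\gamma\ge\eta\varepsilon f/4$, and fewer than $\gamma d/5$ of the adjacent pairs $(u,j)\in Y\times J$ have $u$ a buyer and $j$ a seller.

We use the following inequality of Finner [1992]. If $g_1,\dots,g_m$ are nonnegative functions of independent random variables, and each variable is an argument of at most $k$ of the functions, then $\mathbf E\prod_l g_l\le\prod_l(\mathbf E\,g_l^k)^{1/k}$.

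**Lemma 5** *For large $d$, the probability that $F$ is exceptional is at most $3e^{-\rho f}$.*

**Proof:** The left side of (E1) is a weighted sum of independent signs. By (2), its coefficient vector has Euclidean norm at most
$$\sqrt{|Y|}+w\sqrt{|F^+|}\le(2+\varepsilon)\sqrt{(1+11\eta)f}.$$
Hoeffding's inequality gives
$$\mathbf P(\mathrm{E1})\le\exp\Big(-\frac{(1-\eta)^2\varepsilon^2f}{2(2+\varepsilon)^2(1+11\eta)}\Big)\le e^{-\rho f}.$$

For $j\in I$, let $\xi_j$ indicate that $N(j)\cap Y$ contains fewer than $d/40$ buyers. This set has at least $d/10$ elements, so $\mathbf P(\xi_j=1)\le e^{-d/80}$ by Hoeffding's inequality. Each role affects at most $d$ of the $\xi_j$. Finner's inequality gives $\mathbf E\exp(\sum_j\xi_j/80)\le2^{|I|/d}\le 2^{f/d}$. Therefore
$$\mathbf P(\mathrm{E2})\le2^{f/d}e^{-\eta\varepsilon f/640}.$$

For (E3), assume $\gamma\ge\eta\varepsilon f/4$, and let $S$ count the buyer–seller pairs in question. It is a sum of $\gamma d$ indicators of mean $1/4$, and each role affects at most $2d$ of them. Finner's inequality and Hoeffding's lemma give $\mathbf E\,e^{-t(S-\gamma d/4)}\le e^{\gamma d^2t^2/4}$. Taking $t=1/(10d)$ yields
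$$\mathbf P(\mathrm{E3})\le e^{-\gamma/400}\le e^{-\eta\varepsilon f/1600}.$$

Both $\rho$ and $1/d$ are $o(\varepsilon)$, so the last two bounds are at most $e^{-\rho f}$ for large $d$. □

### 5.2 Economics of the Network

We define three ways to search for a new vertex, again without looking at the roles.

- $Q_1$ is uniform on $M$.
- $Q_2$ picks $u\notin Y$ with probability $|N(u)\cap F^+|/(\lambda d)$.
- $Q_3$ picks $j\in J$ with probability $\phi(j)/\gamma$, and then a uniform neighbor $u$ of $j$.

If $M$ is empty, $\lambda=0$, or $\gamma=0$, we take the corresponding measure to be zero. Set
$$W(F,u)=\frac8\eta\,Q_1(u)+24d\,\big(Q_2(u)+Q_3(u)\big)\mathbf 1\{u\in Z\}.$$

**Lemma 6** *(Growth) If $F$ is expensive and not exceptional, then $\sum_{u\text{ captive}}W(F,u)\ge1$.*

**Proof:** We begin by balancing the accounts of $F^+$. Let $c$ be the number of non-captive buyers in $Y$, and $c'$ the number of non-expensive sellers in $F^+$.

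Those sellers lie in $I$, because $F$ is expensive. Every buyer adjacent to one of them is non-captive. Since (E2) fails, all but at most $\eta\varepsilon f/8$ of them have at least $d/40$ neighboring buyers in $Y$. A vertex of $Y$ has fewer than $\eta d$ neighbors in $I$. Hence $c'\le40\eta c+\eta\varepsilon f/8$. As $w\le2$ and $\eta\le1/160$,
$$wc'\le c/2+\eta\varepsilon f/4. \tag{3}$$

Let $R_{\rm in}$ be the money paid by buyers outside $Y$ to expensive sellers in $F^+$. Let $R_{\rm out}$ be the money paid by buyers in $Y$ to expensive sellers in $J$. Only captive buyers pay expensive sellers, so bounding the revenue of the expensive sellers in $F^+$ from both sides gives
$$w\Big(\frac{|F^+|-\sigma(F^+)}2-c'\Big)\le\frac{|Y|+\sigma(Y)}2-c-R_{\rm out}+R_{\rm in}.$$
By (1), this rearranges to
$$R_{\rm in}+\frac\gamma2\ \ge\ \frac\lambda2+R_{\rm out}+c-wc'+\frac{\varepsilon|F^+|-\sigma(Y)-w\sigma(F^+)}2.$$
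The last fraction is at least $\eta\varepsilon f/2$, since (E1) fails. Using (3),
$$R_{\rm in}+\frac\gamma2\ \ge\ \Lambda:=\frac\lambda2+\frac c2+R_{\rm out}+\frac{\eta\varepsilon f}4>0. \tag{4}$$

Suppose $M$ is nonempty and contains at least $\lambda/8$ captive buyers. By (1), $Q_1$ gives them mass at least $\eta/8$, and the lemma follows. We therefore assume that this does not happen. By (4), one of two cases holds.

*Case 1: $R_{\rm in}\ge\Lambda/2$.* Then $R_{\rm in}>0$, so $\lambda>0$. Each buyer has one unit of money, so at least $R_{\rm in}\ge\lambda/4$ captive buyers outside $Y$ are adjacent to $F^+$. At least $\lambda/8$ of them lie in $Z$. Each has $Q_2$-mass at least $1/(\lambda d)$, for a total of at least $1/(8d)$. The lemma follows.

*Case 2: $\gamma\ge\Lambda$.* Then
$$\gamma\ge\eta\varepsilon f/4,\qquad c\le2\gamma,\qquad R_{\rm out}\le\gamma,\qquad\lambda\le2\gamma.$$
Since (E3) fails, at least $\gamma d/5$ adjacent pairs in $Y\times J$ consist of a buyer and a seller, in that order. The buyer is non-captive in at most $c\eta d\le\gamma d/80$ of them. In the others, the seller is expensive. Writing $J^*$ for the set of expensive sellers in $J$, we obtain
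$$\sum_{j\in J^*}\phi(j)\ge\frac\gamma5-\frac\gamma{80}=\frac{3\gamma}{16}.$$

For $j\in J^*$, split its revenue as $r_j^Y+r_j^M+r_j^Z>1$, according to where the paying buyers lie. We have $\sum_{j\in J^*}r_j^Y=R_{\rm out}$ and $\phi(j)<1/10$. Hence
$$\sum_{j\in J^*}\phi(j)\,(r_j^M+r_j^Z)\ge\frac{3\gamma}{16}-\frac{\gamma}{10}\ge\frac\gamma{12}.$$

If $\sum_{j\in J^*}\phi(j)r_j^M\ge\gamma/24$, then $\sum_{j\in J^*}r_j^M\ge10\gamma/24$, which is positive and at least $\lambda/8$. Then $M$ contains at least that many captive buyers, contrary to our assumption. So $\sum_{j\in J^*}\phi(j)r_j^Z\ge\gamma/24$.

Seller $j$ has at least $r_j^Z$ captive neighbors in $Z$. The $Q_3$-mass of the captive buyers in $Z$ is therefore at least
$$\sum_{j\in J^*}\frac{\phi(j)}\gamma\cdot\frac{r_j^Z}d\ge\frac1{24d}.$$
The lemma follows in this case too. □

**Proof:** (of Theorem 1) Choose $\eta$ as above, with also $14\eta\le\delta$. If $F$ is expensive and $u$ is captive, then $F\cup N(u)$ is expensive. So for every assignment of roles, Lemma 6 gives
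$$\mathbf 1\{F\text{ expensive}\}\le\mathbf 1\{F\text{ exceptional}\}+\sum_uW(F,u)\,\mathbf 1\{F\cup N(u)\text{ expensive}\}.$$
Let $q(F)$ be the probability that $F$ is expensive. The weights do not depend on the roles, so Lemma 5 yields
$$q(F)\le3e^{-\rho|F|}+\sum_uW(F,u)\,q(F\cup N(u)). \tag{5}$$

A vertex of $M$ has at least $\eta d$ neighbors outside $F$, and a vertex of $Z$ has at least $(1-\eta)d$. Hence
$$\sum_uW(F,u)\,e^{-\rho|N(u)\setminus F|}\le\frac8\eta\,e^{-\rho\eta d}+48\,d\,e^{-\rho(1-\eta)d}. \tag{6}$$
Now $\rho(1-\eta)d\ge(1-15\eta)(a^2/8)\ln d$, and the coefficient of $\ln d$ exceeds $1$. The right side of (6) is therefore at most $1/2$ for large $d$.

Let $\mu$ be the maximum of $q(F)e^{\rho|F|}$ over the finitely many sets $F\subseteq V$ with $|F|\ge d$. Multiplying (5) by $e^{\rho|F|}$ and using (6) gives $\mu\le3+\mu/2$. Thus $\mu\le6$, which proves the theorem. □

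To pass from high prices to low prices, consider the *mirror economy*, in which every role is reversed. It has the same distribution as the original. For a buyer $i$ with a neighboring seller, let $\pi_i>0$ be the price that $i$ pays.

**Lemma 7** *(Mirror) The price of such a vertex $i$ in the mirror economy is $1/\pi_i$.*

**Proof:** Let each original seller $j$ with a neighboring buyer pay $s_{ij}/p_j$ to $i$. Then $j$ spends one unit, and $i$ receives $1/\pi_i$ in total. If $s_{ij}>0$, then $\pi_i=p_j\ge\pi_{i'}$ for every original buyer $i'$ adjacent to $j$. So $j$ pays only its cheapest mirror sellers, and these payments form an equilibrium. □

In what follows $a>0$ is arbitrary and fixed, $w=1+\varepsilon_a$, and $d$ is large enough that $w<2$. We use the standard binomial estimate
$$\mathbf P\big(\mathrm{Bin}(n,\tfrac12)>\tfrac n2+\tfrac x2\sqrt n\big)=e^{-(1+o(1))x^2/2}\qquad(x\to\infty,\ x=o(n^{1/6})). \tag{7}$$

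Call a village *crowded* if both ports are buyers and its interior contains more than $w$ times as many buyers as sellers.

**Lemma 8** *Each village is crowded with probability $\tau=d^{-a^2/8+o(1)}$, independently of the other villages and of the roles of the brokers and the root. A broker who is a seller and has a crowded village is expensive.*

**Proof:** The villages are disjoint, which gives independence. The interior condition says that a $\mathrm{Bin}(d-1,1/2)$ variable exceeds $(d-1)w/(1+w)$. This is (7) with $x\sim(a/2)\sqrt{\ln d}$. The ports contribute a factor $1/4$.

Suppose a crowded village has $b$ buyers and $k$ sellers in its interior. If $k\ge1$, every interior buyer is adjacent to exactly these $k$ sellers, and pays their minimum price $\pi$. The buyers spend $b$ on at most $k$ sellers, each of revenue $\pi$, so $\pi\ge b/k>w$. Thus all interior sellers are expensive, which holds vacuously if $k=0$.

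If the broker were a seller of price at most $w$, both ports would spend everything on it. Its price would then be at least $2>w$, a contradiction. □

**Proof:** (of Theorem 2) Let $m=\lfloor(d-1)/2\rfloor$. By Lemma 8, a broker $v$ satisfies
$$\mathbf P_v(p_v>w)\ge1-(1-\tau)^m. \tag{8}$$

Next let $r$ be the root, and suppose every broker has a village that is crowded in the mirror economy. By Lemmas 7 and 8, every broker who is a buyer then pays less than $1/w$. If $r$ is a seller, its price is either zero or the price paid by one of these brokers. Hence
$$\mathbf P_r(p_r\ge1/w)\le d(1-\tau)^m. \tag{9}$$

For $a<\sqrt8$, there is a constant $\kappa>0$ with $(1-\tau)^m\le\exp(-d^\kappa)$ for large $d$. Then (8) gives the claim for the upper tail. For the lower tail, apply (9) with some $a'\in(a,\sqrt8)$, noting that $1/(1+\varepsilon_{a'})<1-\varepsilon_a$ for large $d$.

Now let $a>\sqrt8$, and let $G$ and $v$ be arbitrary. If $v$ is an expensive seller, then it has a captive neighbor $u$, and $N(u)$ is expensive. Theorem 1, a union bound over $u$, and a factor $2$ for the conditioning give
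$$\mathbf P_v(p_v>w)\le12\,d^{\,1-(1-\delta)a^2/8}.$$
If $v$ is a seller with $p_v<1-\varepsilon_a$, then every adjacent buyer pays less than $1/w$. By Lemma 7, $N(v)$ is expensive in the mirror economy. Hence
$$\mathbf P_v(p_v<1-\varepsilon_a)\le12\,d^{-(1-\delta)a^2/8}.$$
Since $\delta>0$ is arbitrary, these are the required upper bounds.

The first is matched by (8), whose right side is $d^{1-a^2/8+o(1)}$. The second is matched by the clique. There $p_v=b/(d+1-b)$ with $b\sim\mathrm{Bin}(d,1/2)$, and (7) applies by symmetry. □

**Proof:** (of Theorem 3) Fix $a\in(\sqrt8,6)$. Since $0\le p_v\le d$, Theorem 2 gives, uniformly in $G$ and $v$,
$$\bar p(v)\le1+\varepsilon_a+\varepsilon_6\,\mathbf P_v(p_v>1+\varepsilon_a)+d\,\mathbf P_v(p_v>1+\varepsilon_6)\le1+(1+o(1))\varepsilon_a,$$
$$\bar p(v)\ge(1-\varepsilon_a)\big(1-\mathbf P_v(p_v<1-\varepsilon_a)\big)\ge1-\varepsilon_a-O(1/d).$$

For $a<\sqrt8$, inequalities (8) and (9) give, for a broker $v$ and the root $r$,
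$$\bar p(v)\ge(1+\varepsilon_a)(1-e^{-d^\kappa}),\qquad \bar p(r)\le\frac1{1+\varepsilon_a}+d^2e^{-d^\kappa}.$$
Letting $a$ approach $\sqrt8$ from each side proves the theorem. □

The last proof uses a degree-based fractional matching. Its case $w=1$ is the rule behind the contention resolution scheme of Bruggmann and Zenklusen [2019].

**Proof:** (of Theorem 4) A vertex is a buyer with a neighboring seller with probability $(1-2^{-d})/2$. So $\mathbf E P_G=1-2^{-d}$ for every $d$-regular $G$. By the usual characterization of the convex order, it suffices to show that $\mathbf E\min(P_G,w)$ is minimized by the clique for every $w>0$. For the equality case, it suffices to find one $w$ at which the comparison is strict.

A *$w$-flow* assigns nonnegative amounts to buyer–seller edges, with total at most $1$ at each buyer and at most $w$ at each seller. It sends at most $w$ to each expensive seller. Whatever it sends to the other sellers comes from non-captive buyers, whose number equals the total revenue of those sellers. So every $w$-flow has total value at most $\sum_j\min(p_j,w)$.

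Let $k_u$ be the number of neighbors of $u$ with the opposite role. Then
$$x_{ij}=\min(1/k_i,\ w/k_j)$$
is a $w$-flow. Fix an edge $ij$, and condition on $i$ being a buyer and $j$ a seller. Both $k_i-1$ and $k_j-1$ have the $\mathrm{Bin}(d-1,1/2)$ law. With $A_t=\{k_i<1/t\}$ and $A'_t=\{k_j<w/t\}$,
$$\mathbf E\,x_{ij}=\int_0^\infty\mathbf P(A_t\cap A_t')\,dt\ \ge\ \int_0^\infty\max\big(0,\ \mathbf P(A_t)+\mathbf P(A'_t)-1\big)\,dt=:g(w). \tag{10}$$
The function $g$ depends only on $d$. Summing over the $d|V|$ ordered edges gives
$$\mathbf E\min(P_G,w)\ge d\,g(w)/2.$$

In the clique, $k_i+k_j=d+1$. So $A_t$ and $A'_t$ are either disjoint or exhaustive, and (10) is an equality. Moreover, with $b$ buyers and $k$ sellers the flow has value $\min(b,wk)=\sum_j\min(p_j,w)$. The clique therefore attains $d\,g(w)/2$, which proves the inequality.

If $G$ is not a disjoint union of cliques, some edge $ij$ has ends with different closed neighborhoods. By regularity, each end has a neighbor outside the closed neighborhood of the other. Varying the roles of these two neighbors shows that $(k_i,k_j)$ takes all four values in some set $\{y,y+1\}\times\{z,z+1\}$, with $y,z\ge1$, each with positive probability.

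Take $w=(2z+1)/(2y+1)$. For all $t$ near $2/(2y+1)$, both $A_t\cap A_t'$ and the complement of $A_t\cup A'_t$ have positive probability. Then (10) is strict for this edge and this $w$, which proves the equality statement. □
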